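# Isoperimetry and optimal oblivious routing on vertex-transitive graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the best competitive ratio of oblivious routing on every finite connected vertex-transitive graph of bounded degree. Let $\Phi(r)$ be the least conductance of a set contained in a ball of radius $r$. Let $\omega$ be the first radius $r\ge1$ at which a sphere has no three vertices at pairwise distances at least $r$. We show that every oblivious algorithm has ratio $\Omega(\sum_{r\le\omega}\Phi(r))$ for congestion, and that a single algorithm has ratio $O(\sum_{r\le\omega}\Phi(r))$ in all $\ell_p$ norms. If the graph is also edge-transitive, no bound on the degree is needed.

For bounded degree, $n$ vertices and diameter $L$, the optimum lies between the orders $\log\log(n/L)$ and $\log(n/L)$, and both extremes occur. We also give Cayley graphs of degree five on which the optimum is $\Theta(\sqrt{\log n})$, while the unit-resistance electrical algorithm Harmonic has ratio $\Omega(\log n/\log\log n)$. The main step in the lower bound is a Hardy inequality whose weight is $\Phi$.

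## 1 Introduction

An oblivious routing algorithm fixes a unit flow for each pair of vertices of a network before the demands are known. Its competitive ratio compares the resulting edge loads, in a given norm, with those of the best routing chosen afterwards. The subject began with the hypercube [21], and many of the networks studied since, such as tori and cube-connected cycles, are also vertex-transitive.

For congestion, the $\ell_\infty$ norm, Räcke [16] obtained the ratio $O(\log n)$ on every undirected graph. This is best possible on square grids [3, 15]. Englert and Räcke [8] obtained the same upper bound for each fixed $\ell_p$ norm. Goranci, Henzinger, Räcke and Sricharan [11] recently showed that it is attained by an electrical routing with suitably chosen resistances.

Lawler and Narayanan [13] asked for one algorithm that serves all $\ell_p$ norms, and called the supremum of its ratios the *performance index*. They showed that some graphs with $m$ edges force an index of order $\sqrt m$. For Harmonic, which uses electrical flows with unit resistances, they proved the bounds $O(\log n)$ on expanders and $O(\log N)$ on $N\times M$ tori with $N\le M$. They observed that these bounds are optimal for square tori and nearly optimal for expanders. The dependence on expansion was later made sharp in [10].

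Schild, Rao and Srivastava [18] proved that Harmonic has ratio $O(\log^2 n)$ on edge-transitive graphs. The localization theorem of Gurel-Gurevich, Nachmias and Sachdeva (see [11, Lemma 3]) improves this to $O(\log n)$, and the same deduction applies to vertex-transitive graphs of bounded degree.

These results settle the worst case over the class. They do not say how far the logarithmic bound can be improved on a given graph, or whether Harmonic achieves whatever improvement is possible. We answer both questions.

## 2 Our results

Unless stated otherwise, $G=(V,E)$ is a finite, simple, connected, vertex-transitive graph with $n\ge2$ vertices, $m$ edges, degree $d$ and diameter $L$. Fix a vertex $o$. Write $B(x,r)$ for the closed ball of radius $r$ about $x$, and $\partial A$ for the set of edges with exactly one end in $A$. The *isoperimetric profile inside balls*, a notion due to Tessera [19], is
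$$\Phi(r):=\min_{\emptyset\ne A\subseteq B(o,r)}\frac{|\partial A|}{d|A|}.$$
It is nonincreasing, and $\Phi(0)=1$.

We say that $G$ *branches* at an integer scale $r\ge1$ if there are three vertices at distance $r$ from $o$ whose pairwise distances are at least $r$. Let $\omega\le L+1$ be the least scale at which $G$ does not branch, and put
$$\Lambda:=\sum_{r=0}^{\omega}\Phi(r).$$
Finally, let $\theta$ be $m$ divided by the size of the smallest orbit of edges under the automorphism group. Every orbit covers all vertices, so $\theta\le d$. On edge-transitive graphs $\theta=1$.

We write $\kappa_p(\mathcal A)$ for the competitive ratio of $\mathcal A$ in $\ell_p$, and $\pi(\mathcal A)=\sup_p\kappa_p(\mathcal A)$ for its performance index. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Theorem 2.1.** *Every oblivious algorithm $\mathcal A$ on $G$ satisfies $\kappa_\infty(\mathcal A)\ge c\Lambda/\theta$.*

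An algorithm with flows $a_{xy}$ is *linear* if $a_{xy}+a_{yz}=a_{xz}$ for all $x,y,z$. Harmonic is linear. Theorem 2.1 does not assume linearity, but a linear algorithm matches it.

**Theorem 2.2.** *There is a linear oblivious algorithm* Følner *on $G$ with $\pi(\text{Følner})\le C\theta\Lambda$. Every linear algorithm $\mathcal A$ on $G$ satisfies $\kappa_p(\mathcal A)\ge c\Lambda/\theta^2$ for every $p\in[1,\infty]$.*

Let $\kappa^*(G)$ and $\pi^*(G)$ be the infima of $\kappa_\infty$ and $\pi$ over all oblivious algorithms. When $\theta$ is bounded, the two theorems give
$$\kappa^*(G)=\Theta(\Lambda)\qquad\text{and}\qquad \pi^*(G)=\Theta(\Lambda).$$
On these graphs, serving all norms at once therefore costs only a constant factor more than serving congestion alone. For unbounded $\theta$ our bounds leave a gap of order $\theta^2$. We make no claim about the time needed to construct Følner.

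**Theorem 2.3.** *There are positive constants $c_d,C_d$, depending only on the degree, such that*
$$c_d\log\log\frac{3n}{L}\le\kappa^*(G)\le\pi^*(G)\le C_d\log\frac{2n}{L}.$$

On an $N\times M$ torus with $3\le N\le M$, we have $n/L=\Theta(N)$ and $\Lambda=\Theta(\log N)$, so the upper bound is attained. The lower bound is attained by the case $k=1$ of the next theorem.

The *lamplighter graph* $G_{k,N}$, for $N\ge3$, has vertices $(\eta,x)$ with $\eta\subseteq\mathbb Z_N^k$ and $x\in\mathbb Z_N^k$. A *move edge* replaces $x$ by a neighbor in the torus. A *flip edge* replaces $\eta$ by $\eta\triangle\{x\}$. This is a Cayley graph of degree $2k+1$, with $\log n=\Theta(N^k)$.

**Theorem 2.4.** *For fixed $k$, as $N\to\infty$, both $\kappa^*(G_{k,N})$ and $\pi^*(G_{k,N})$ are*
$$\Theta(\log\log n)\ \text{ if }k=1,\qquad \Theta\big((\log n)^{1-1/k}\big)\ \text{ if }k\ge2.$$
*In contrast, $\kappa_\infty(\text{Harmonic})$ is $\Omega(\log n/\log\log n)$ if $k=2$, and $\Omega(\log n)$ if $k\ge3$.*

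Thus the optimality of Harmonic on tori does not extend to Cayley graphs of bounded degree. On $G_{2,N}$ it loses a factor $\Omega(\sqrt{\log n}/\log\log n)$ to another oblivious algorithm.

## 3 Definitions and Preliminaries

We use the model of [13]. Orient the edges arbitrarily. A flow is a function $f:E\to\mathbb R$, and $\operatorname{div}f(x)$ is its net outflow at $x$. For $\phi:V\to\mathbb R$ and $e=(u,v)$, set $\nabla\phi(e)=\phi(u)-\phi(v)$, and let $\Delta\phi=-\operatorname{div}\nabla\phi$.

A demand $D$ assigns a number $D_{xy}\ge0$ to each ordered pair of distinct vertices. A multi-flow $f=\langle f_{xy}\rangle$ *routes* $D$ if $\operatorname{div}f_{xy}=D_{xy}(\delta_x-\delta_y)$. Its traffic is $t_f(e)=\sum_{x,y}|f_{xy}(e)|$.

**Definition 1.** An *oblivious algorithm* $\mathcal A$ is a family of flows $a_{xy}$ with $\operatorname{div}a_{xy}=\delta_x-\delta_y$. It routes $D$ by $D\cdot a=\langle D_{xy}a_{xy}\rangle$, and
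$$\kappa_p(\mathcal A):=\sup_{D\ne0}\ \sup_{f\text{ routes }D}\frac{\|t_{D\cdot a}\|_p}{\|t_f\|_p}.$$
Harmonic uses the unique such flows $h_{xy}$ that are gradients.

Let $\Gamma$ be the automorphism group of $G$. It acts on flows, with a change of sign when it reverses the orientation of an edge. A family of flows or measures indexed by vertices is *equivariant* if $g\cdot a_x=a_{gx}$ for all $g\in\Gamma$, and likewise for pairs of vertices. For example, let $\sigma_{xy}$ be the average of the unit flows along all geodesics from $x$ to $y$. This family is equivariant, and $\|\sigma_{xy}\|_1\le\operatorname{dist}(x,y)$.

**Definition 2.** For a linear algorithm, put $a_x=\frac1n\sum_z a_{xz}$, so that $a_{xy}=a_x-a_y$ and $\operatorname{div}a_x=\delta_x-\frac1n$. Write $a_e=a_{uv}$ for $e=(u,v)$. The *mean length* of the algorithm is
$$\lambda(\mathcal A):=\frac1m\sum_e\|a_e\|_1 .$$

Conversely, any flows $a_x$ with these divergences define a linear algorithm by $a_{xy}=a_x-a_y$.

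### 3.1 Interpolation

We use the following consequence of the Riesz–Thorin theorem: a nonnegative matrix whose row and column sums are at most $K$ has $\ell_p\to\ell_p$ norm at most $K$ for every $p$. The next lemma is the interpolation argument of [13], combined with the use of symmetry in [18].

**Lemma 3.1.** *An equivariant linear algorithm satisfies $\pi(\mathcal A)\le\theta\lambda(\mathcal A)$.*

*Proof.* If $f$ routes $D$, then
$$\sum_e f_{xy}(e)a_e=\sum_v(\operatorname{div}f_{xy})(v)\,a_v=D_{xy}a_{xy}.$$
Hence $t_{D\cdot a}\le Mt_f$ coordinatewise, where $M(e',e)=|a_e(e')|$. The entries of $M$ add up to $m\lambda(\mathcal A)$. Its row sums and its column sums are constant on orbits, and each orbit has at least $m/\theta$ edges. Each such sum is therefore at most $\theta\lambda(\mathcal A)$. ∎

### 3.2 Some facts about balls in vertex-transitive graphs

Radii are integers, and $V_r:=|B(o,r)|$. By transitivity, a geodesic of length $L$ starts at every vertex.

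**Lemma 3.2.** *If $1\le r\le s\le L$, then $V_r/r\le4V_s/s$.*

*Proof.* On a geodesic of length $s$ from $o$, take the vertices in positions $0,3r,6r,\dots$ that do not exceed $s-r$. There are at least $\max(1,\frac{s-r}{3r})\ge\frac s{4r}$ of them. Their balls of radius $r$ are disjoint and lie in $B(o,s)$. ∎

The next inequality is a form of those of Babai–Szegedy [1] and Coulhon–Saloff-Coste [6]; see also [20]. We include the proof to record the dependence on $\theta$.

**Lemma 3.3.** *If $s\ge1$ and $V_s\ge2|A|$, then $|A|/s\le4\theta|\partial A|/d$.*

*Proof.* Choose $g\in\Gamma$ and $y\in B(o,s)$ uniformly and independently. With probability at least $|A|/(2n)$, we have $go\in A$ and $gy\notin A$. In that event $g$ maps some edge of a fixed geodesic from $o$ to $y$ into $\partial A$. For each edge, this has probability at most $\theta|\partial A|/m$. Thus $|A|/(2n)\le s\theta|\partial A|/m$, and $m=nd/2$. ∎

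Benjamini, Finucane and Tessera [4] used three diverging geodesics to force superlinear growth. We need the following summed version of their idea.

**Lemma 3.4.** *For $1\le s\le L$,*
$$\sum_{j\ge0:\ 2^j\le\min(s,\omega)}\frac{V_{2^j}}{2^j}\le128\,\frac{V_s}{s}.$$

*Proof.* Let $\gamma$ be a geodesic of length $s$ from $o$. Consider $\rho=2^j$ with $9\rho\le\min(s,\omega)$, and a vertex $x$ of $\gamma$. Since $8\rho<\omega$, there are $z_1,z_2,z_3$ at distance $8\rho$ from $x$, with pairwise distances at least $8\rho$.

One of them is at distance at least $2\rho$ from $\gamma$. Otherwise choose $y_i\in\gamma$ with $\operatorname{dist}(y_i,z_i)<2\rho$, so that $6\rho<\operatorname{dist}(x,y_i)<10\rho$. Two of the $y_i$ lie on the same side of $x$, and they are less than $4\rho$ apart. The corresponding $z_i$ are then less than $8\rho$ apart, a contradiction.

We obtain a ball of radius $\rho$ inside $B(x,9\rho)$, all of whose vertices have distance between $\rho$ and $9\rho$ from $\gamma$. Let $x$ run through the positions $0,19\rho,38\rho,\dots$ that do not exceed $s-9\rho$. This gives at least $s/(28\rho)$ disjoint such balls inside $B(o,s)$.

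A given distance from $\gamma$ lies in $[\rho,9\rho]$ for at most four powers of two $\rho$. Consequently
$$\sum_{\rho}\frac{s}{28\rho}V_\rho\le4V_s,$$
and these scales contribute at most $112V_s/s$. At most four terms of the sum remain. By Lemma 3.2, each is at most $4V_s/s$. ∎

Beyond the scale $\omega$, the graph looks locally like a line.

**Lemma 3.5.** *Let $\gamma=(\gamma_0,\dots,\gamma_L)$ be a geodesic and $T:=\{x:\operatorname{dist}(x,\gamma)<\omega\}$. If $x\in T$ has distance at least $s+2\omega$ from both ends of $\gamma$, then $B(x,s)\subseteq T$.*

*Proof.* Otherwise $B(x,s)$ contains a vertex $z$ at distance exactly $\omega$ from $\gamma$. Let $\gamma_i$ be a nearest point to $z$. If $\omega\le i\le L-\omega$, then $z,\gamma_{i-\omega},\gamma_{i+\omega}$ show that $G$ branches at scale $\omega$, which is false. So $z$ has distance less than $2\omega$ from an end, contradicting the assumption on $x$. ∎

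## 4 Using a Hardy inequality to derive the lower bound

As in the lower bounds for grids [3, 15], we place demands at every scale around a single location. The issue is how much demand can be placed at each distance while the optimal congestion stays bounded. We show that a constant multiple of the profile $\Phi$, read at a slightly larger radius, is allowed at all scales up to order $\omega$ simultaneously.

Put $J:=\lfloor\log_2\omega\rfloor$ and define
$$w(r):=\Phi(2^{j+2})\quad\text{if }2^j\le r<2^{j+1}\text{ and }0\le j\le J-2,\tag{4.1}$$
with $w(r)=0$ for all other $r$. For $z\in V$, let
$$D^z_{xy}:=\frac dn\,w(\operatorname{dist}(z,x)),\qquad x\ne y.\tag{4.2}$$

*Proof of Theorem 2.1.* Since $\kappa_\infty\ge1$, we may assume $\Lambda>8$, so that $J\ge3$. The function $w$ vanishes beyond $R:=2^{J-1}-1$. We have $2R\le\omega-2<L$, so there are two disjoint balls of radius $R$, and $V_R\le n/2$. By monotonicity of $\Phi$,
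$$\sum_rw(r)=\frac14\sum_{i=2}^J2^i\Phi(2^i)\ge\frac14\sum_{r=4}^{\omega}\Phi(r)\ge\frac{\Lambda-4}4\ge\frac\Lambda8 .$$
By Proposition 4.1 below, $\mathcal A$ has congestion at least $\Lambda/16$ on some $D^z$. By Proposition 4.2, that demand can be routed with congestion at most $C\theta$. ∎

**Proposition 4.1.** *Let $G$ be any connected $d$-regular graph whose balls of radius $R$ have at most $n/2$ vertices. Let $w\ge0$ vanish beyond $R$, and define $D^z$ by (4.2). For every oblivious algorithm there is a vertex $z$ such that*
$$\|t_{D^z\cdot a}\|_\infty\ge\frac12\sum_rw(r).$$

*Proof.* The average of $t_{D^z\cdot a}(e)$ over the $nd$ pairs $(z,e)$ with $e$ incident to $z$ is
$$\frac1{n^2}\sum_{x\ne y}\ \sum_{r=0}^Rw(r)\sum_{z:\operatorname{dist}(x,z)=r}\ \sum_{e\ni z}|a_{xy}(e)|.$$
At least $n^2/2$ pairs satisfy $\operatorname{dist}(x,y)>R$. For such a pair and each $r\le R$, the flow $a_{xy}$ sends one unit across $\partial B(x,r)$. Each edge of this cut has an end at distance $r$ from $x$. The innermost double sum is therefore at least $1$. ∎

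**Proposition 4.2.** *For the weight (4.1), every $D^z$ can be routed with congestion at most $C\theta$.*

By transitivity we may take $z=o$. Write $|x|=\operatorname{dist}(o,x)$ and $w(A)=\sum_{x\in A}w(|x|)$. The proof rests on the following Hardy inequality, which is established in Section 4.1.

**Proposition 4.3.** *We have $w(V)\le Cn/L$, and $w(A)\le C\theta|\partial A|/d$ whenever $|A|\le n/2$.*

*Proof of Proposition 4.2.* We route in two stages, in the manner of [21]. Let $\bar w=w(V)/n\le C/L$ and $q(x)=d(w(|x|)-\bar w)$. If $|A|\le n/2$, then Proposition 4.3 and Lemma 3.3 with $s=L$ give
$$\Big|\sum_{x\in A}q(x)\Big|\le d\max\big(w(A),\bar w|A|\big)\le C\theta|\partial A|.$$
Since $q$ sums to zero, the resulting bound holds for all $A$. By the max-flow min-cut theorem, some flow of congestion at most $C\theta$ has divergence $q$.

Decompose this flow into paths, discarding cycles. Add at each $x$ a path of length zero and weight $d\min(w(|x|),\bar w)$. Let $P(x,v)$ be the total weight of the paths from $x$ to $v$. Then
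$$\sum_vP(x,v)=d\,w(|x|),\qquad\sum_xP(x,v)=d\bar w .$$
For each $v$, the commodity $(x,y)$ sends $P(x,v)/n$ units from $x$ to $v$, in proportion to the weights of these paths, and then on to $y$ by $\sigma_{vy}$. This routes $D^o$.

Summing over $y$, the first stage has congestion at most $C\theta$. The load of the second stage on $e$ is at most $\frac{d\bar w}{n}\sum_{v,y}|\sigma_{vy}(e)|$. This expression is constant on orbits, and its sum over all edges is at most $d\bar wnL\le Cm$. It is therefore at most $C\theta$ on every edge. ∎

### 4.1 Bounding the weight by the boundary

Define
$$H(A):=\sum_{j=0}^J\frac{|A\cap B(o,2^j)|}{2^j}.$$
Proposition 4.3 follows at once from the next two lemmas, since $\partial V=\emptyset$.

**Lemma 4.1.** *For every $A\subseteq V$, we have $w(A)\le3|\partial A|/d+8H(A)$.*

*Proof.* If $\phi\ge0$ is supported in $B(o,r)$, then
$$\|\nabla\phi\|_1=\int_0^\infty|\partial\{\phi>\tau\}|\,\mathrm d\tau\ge d\,\Phi(r)\|\phi\|_1.\tag{4.3}$$
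For $0\le j\le J-2$, let $\chi_j(x)$ be the piecewise linear function of $|x|$ that equals $1$ on $[2^j,2^{j+1}]$, vanishes outside $(2^{j-1},2^{j+2})$, and is linear on the two remaining intervals. It changes by at most $2^{1-j}$ along an edge. Also $\sum_j\chi_j\le3$.

Apply (4.3) to $\phi=\chi_j\mathbf 1_A$ with $r=2^{j+2}$. An edge $e\in\partial A$ contributes $\chi_j(x_e)$ to $\|\nabla\phi\|_1$, where $x_e$ is its end in $A$. An edge inside $A$ contributes at most $2^{1-j}$, and contributes nothing unless it meets $A\cap B(o,2^{j+2})$. Hence
$$\Phi(2^{j+2})\,\big|\{x\in A:2^j\le|x|<2^{j+1}\}\big|\le\frac1d\sum_{e\in\partial A}\chi_j(x_e)+8\,\frac{|A\cap B(o,2^{j+2})|}{2^{j+2}}.$$
Sum over $j$. ∎

**Lemma 4.2.** *We have $H(V)\le128n/L$, and $H(A)\le C\theta|\partial A|/d$ whenever $|A|\le n/2$.*

*Proof.* The first statement is Lemma 3.4 with $s=L$.

For the second, assume $A\neq\emptyset$, and let $s$ be least with $V_s\ge2|A|$. Then $1\le s\le L$. The terms of $H(A)$ with $2^j\ge s$ add up to at most $2|A|/s$. If there are other terms, then $s\ge2$, and Lemma 3.4 bounds their sum by
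$$128\frac{V_{s-1}}{s-1}\le512\frac{|A|}s .$$
Thus $H(A)\le514|A|/s$, and Lemma 3.3 completes the proof. ∎

## 5 Følner sets and π(Følner)

The algorithm spreads the traffic of a vertex over larger and larger neighborhoods, so that the flows of adjacent vertices mostly cancel. Such telescoping is familiar from tree embeddings [2] and from $\ell_1$ oblivious routing [17]. We choose the neighborhoods by translating sets that attain $\Phi$.

Continuing this process up to the diameter would lose a logarithm even on a cycle. We therefore treat all scales beyond $\omega$ in one step, using the following proposition, which is proved in Section 5.2.

**Proposition 5.1.** *There is an equivariant family of flows $b_x$ with $\operatorname{div}b_x=\delta_x-\frac1n$, such that $\|b_x-b_y\|_1\le200\,\omega$ whenever $\operatorname{dist}(x,y)\le2\omega$.*

### 5.1 The algorithm

For a nonempty set $A$, let $\nu_x^A$ be the uniform distribution on $\{g\in\Gamma:x\in gA\}$. This set has $|\Gamma||A|/n$ elements for every $x$. Under $\nu_x^A$, the vertex $g^{-1}x$ is uniform on $A$.

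**Lemma 5.1.** $\displaystyle\frac1m\sum_{(u,v)\in E}\|\nu_u^A-\nu_v^A\|_1=\frac{2|\partial A|}{d|A|}.$

*Proof.* Each $g$ contributes $n/(|\Gamma||A|)$ to the sum for each of the $|\partial A|$ edges of $\partial(gA)$, and nothing for other edges. The sum is therefore $n|\partial A|/|A|$. ∎

*Proof of Theorem 2.2.* For $0\le j\le J$, let $A_j\subseteq B(o,2^j)$ attain $\Phi(2^j)$. Let $\mu_x^j$ be the law of $go$ when $g$ has law $\nu_x^{A_j}$, and set $\mu_x^{-1}=\delta_x$. These measures are equivariant, and $\mu_x^j$ is supported in $B(x,2^j)$ for $j\ge0$. By Lemma 5.1,
$$\varepsilon_j:=\frac1m\sum_{(u,v)\in E}\|\mu_u^j-\mu_v^j\|_1\le2\Phi(2^j)\quad(j\ge0),\qquad\varepsilon_{-1}=2.$$
Define Følner by $a_{xy}=a_x-a_y$, where
$$a_x:=\sum_{j=0}^J\sum_{y,z}\mu_x^{j-1}(y)\,\mu_x^j(z)\,\sigma_{yz}+\sum_y\mu_x^J(y)\,b_y .$$
The $j$th term has divergence $\mu_x^{j-1}-\mu_x^j$, and the last has divergence $\mu_x^J-\frac1n$. So $\operatorname{div}a_x=\delta_x-\frac1n$, and the algorithm is linear and equivariant.

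Fix an edge $(u,v)$. Every $\sigma_{yz}$ that occurs in the $j$th term of $a_u$ or $a_v$ has $\ell_1$ norm at most $2^{j+1}$. The $\ell_1$ distance between two product probability measures is at most the sum of the distances between their factors. The $j$th terms therefore differ in $\ell_1$ by at most
$$2^{j+1}\big(\|\mu_u^{j-1}-\mu_v^{j-1}\|_1+\|\mu_u^j-\mu_v^j\|_1\big).$$
The last terms differ by $\sum_y(\mu_u^J(y)-\mu_v^J(y))(b_y-b_u)$. Only vertices $y$ with $\operatorname{dist}(y,u)\le2^J+1\le2\omega$ contribute, so Proposition 5.1 applies. Averaging over edges and using $\omega<2^{J+1}$, we get
$$\lambda(\text{Følner})\le\sum_{j=0}^J2^{j+1}(\varepsilon_{j-1}+\varepsilon_j)+200\,\omega\,\varepsilon_J\le C\Big(1+\sum_{j=0}^J2^j\Phi(2^j)\Big)\le C\Lambda .$$
The last step uses $2^j\Phi(2^j)\le2\sum_{2^{j-1}<r\le2^j}\Phi(r)$. Lemma 3.1 now gives the first assertion.

For the second, let $\mathcal A$ be any linear algorithm. The flows $\bar a_x=|\Gamma|^{-1}\sum_g g\cdot a_{g^{-1}x}$ define an equivariant linear algorithm, whose mean length is at most $\lambda(\mathcal A)$ by the triangle inequality. Theorem 2.1 and Lemma 3.1 give $\lambda(\mathcal A)\ge c\Lambda/\theta^2$.

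Now demand one unit between the ends of each edge. Direct routing has $\ell_p$ cost $m^{1/p}$. The traffic of $\mathcal A$ has average $\lambda(\mathcal A)$, so its cost is at least $m^{1/p}\lambda(\mathcal A)$. ∎

**Remark 1.** Linear algorithms correspond to projections of $\ell_1(E)$ whose kernel is the cycle space, through $f\mapsto\sum_ef(e)a_e$. Such a projection has norm $\max_e\|a_e\|_1$. The proof shows that the least possible norm lies between $c\Lambda/\theta^2$ and $C\theta\Lambda$. Dilworth, Kutzarova and Ostrovskii [7] studied these projections for particular families, including the Hamming cube.

### 5.2 Routing beyond the branching scale

*Proof of Proposition 5.1.* Let $\bar\sigma_x=\frac1n\sum_y\sigma_{xy}$, so that $\|\bar\sigma_x\|_1\le L$. If $L\le100\omega$, take $b_x=\bar\sigma_x$.

Otherwise let $\gamma$ and $T$ be as in Lemma 3.5, and let $Z=B(\gamma_0,4\omega)\cup B(\gamma_L,4\omega)$. The lemma has two consequences. First, $B(x,2\omega)\subseteq T$ for all $x\in T\setminus Z$. Second, $B(\gamma_i,4\omega)\subseteq T$ for $6\omega\le i\le L-6\omega$. Taking centers $9\omega$ apart, we find at least $(L-12\omega)/(9\omega)\ge L/(11\omega)$ disjoint balls of radius $4\omega$ in $T$. Hence $|Z|/|T|\le22\omega/L$. It follows that
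$$\nu_x^T\{g:y\notin gT\}\le\frac{22\omega}{L}\qquad\text{if }\operatorname{dist}(x,y)\le2\omega.\tag{5.1}$$

For $x\in T$, let $x'$ be a nearest vertex of $\gamma$. Let $F_x$ be the sum of $\sigma_{xx'}$, the unit flow along $\gamma$ from $x'$ to $\gamma_0$, and $\bar\sigma_{\gamma_0}$. Then $\operatorname{div}F_x=\delta_x-\frac1n$ and $\|F_x\|_1\le3L$. If $x,y\in T$ are within distance $2\omega$, then $x'$ and $y'$ are within distance $4\omega$ along $\gamma$, and so $\|F_x-F_y\|_1\le6\omega$.

Set
$$b_x:=\sum_{g:\,x\in gT}\nu_x^T(g)\;g\cdot F_{g^{-1}x}.$$
This family is equivariant and has the required divergence. Suppose $\operatorname{dist}(x,y)\le2\omega$. The elements $g$ with $x,y\in gT$ have equal weight in $b_x$ and $b_y$, and together contribute at most $6\omega$ to $\|b_x-b_y\|_1$. By (5.1), the others contribute at most $2\cdot(22\omega/L)\cdot3L=132\omega$. ∎

## 6 Estimates of Λ and a comparison with Harmonic

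### 6.1 Bounds in terms of size and diameter

Theorem 2.3 follows from Theorems 2.1 and 2.2, the bound $\theta\le d$, and the next proposition.

**Proposition 6.1.** *We have*
$$\frac c\theta\log(2\omega)\le\Lambda\le C\log\frac{2n}L\qquad\text{and}\qquad\frac nL\le432\,(d+1)^{100\omega}.$$

*Proof.* If $1\le r\le L/8$, Lemma 3.2 gives $V_{8r}\ge2V_r$. Lemma 3.3 then gives $\Phi(r)\ge1/(32\theta r)$. Summing over $r\le(\omega-1)/8$ and adding $\Phi(0)=1$ proves the lower bound on $\Lambda$.

For the upper bound, the choice $A=B(o,r)$ shows that $\Phi(r)\le1-V_{r-1}/V_r\le\log(V_r/V_{r-1})$ for $r\ge1$. Thus
$$\Lambda\le1+\log V_\omega\le1+\log(4\omega n/L),$$
where the last step is Lemma 3.2 if $\omega\le L$, and is trivial otherwise. To bound $\omega$, let $S_j=\sum_{i=0}^jV_{2^i}/2^i$. For $2\le 2^j\le\min(\omega,L)$, Lemma 3.4 gives both $S_j\le128(S_j-S_{j-1})$ and $S_j\le128n/L$. Hence $(128/127)^j\le128n/L$. This implies $\log\omega\le C\log(2n/L)$.

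It remains to bound $n/L$. If $L\le100\omega$, then $n\le(d+1)^{100\omega}$. Otherwise take $\gamma$ and $T$ as in Lemma 3.5, and put $s=\lceil L/5\rceil$. That lemma gives $B(\gamma_{\lfloor L/2\rfloor},2s)\subseteq T$. The set $T$ is covered by the six balls of radius $s$ about $\gamma_{\min(is,L)}$, $0\le i\le5$.

By transitivity, every ball of radius $2s$ is covered by six balls of radius $s$. It follows that, for $i\ge1$, every ball of radius $(i+1)s$ is covered by six balls of radius $is$. Since $V=B(o,5s)$,
$$n\le6^3V_{2s}\le216|T|\le216(L+1)V_\omega\le432L(d+1)^\omega.\qquad∎$$

On the $N\times M$ torus with $N\le M$, the vertices $(r,0),(-r,0),(0,r)$ show branching at every $r\le N/4$. Proposition 6.1 therefore gives $\Lambda=\Theta(\log N)$, as stated in Section 2.

### 6.2 Lamplighter graphs

In this section constants may depend on $k$. Since $\log n=\Theta(N^k)$, Theorem 2.4 follows from Theorems 2.1 and 2.2 and the next two propositions.

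**Proposition 6.2.** *On $G_{k,N}$ we have $\Lambda=\Theta\big(\sum_{r=1}^{N^k}r^{-1/k}\big)$.*

The isoperimetric estimate in the proof is a finite analogue of Erschler's theorem for wreath products [9].

*Proof.* Take $o=(\emptyset,0)$. Let $Q$ be a cube of side $\ell\le N$ with a corner at $0$, and let $A=\{(\eta,x):\eta\subseteq Q,\ x\in Q\}$. By following a Hamiltonian path of $Q$, we reach any element of $A$ in at most $3\ell^k$ steps. Also $|\partial A|\le2k|A|/\ell$. Hence $L\le3N^k$ and $\Phi(r)=O(r^{-1/k})$ for $r\ge1$. The last inequality of Proposition 6.1, together with $\omega\le L+1$, gives $\omega=\Theta(N^k)$.

It now suffices to show that $\Phi(r)=\Omega(r^{-1/k})$ for $1\le r\le N^k/8$. Lemma 3.3, applied to the torus, gives $|\partial Q|=\Omega(|Q|^{1-1/k})$ for all nonempty $Q\subseteq\mathbb Z_N^k$ with $|Q|\le N^k/2$. So there is an $\alpha\le1$ with $\alpha=\Omega(r^{-1/k})$ such that
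$$|\partial Q|\ge2\alpha|Q|\qquad\text{whenever }|Q|\le4r.$$
Give move edges weight $1$ and flip edges weight $\alpha$. We prove by induction on $|A|$ that $\partial A$ has weight at least $\alpha|A|/2$ for every $A\subseteq B(o,r)$.

Among the configurations $\eta$ occurring in $A$, choose one of maximum size, and let $Q=\{x:(\eta,x)\in A\}$. Let $i$ be the number of flip edges from $\{\eta\}\times Q$ to the rest of $A$. By maximality, each of these edges removes an element of $\eta$. Since $|\eta|\le r$, we have $i\le\min(r,|Q|)$.

Deleting $\{\eta\}\times Q$ from $A$ decreases the weight of the boundary by exactly
$$|\partial Q|+\alpha(|Q|-2i).$$
If $|Q|\ge4r$, this is at least $\alpha|Q|/2$. If $|Q|<4r$, it is at least $2\alpha|Q|-\alpha|Q|$. This completes the induction, and gives $\Phi(r)\ge\alpha/(2d)$. ∎

Let $\mathcal R(x)$ be the effective resistance between $0$ and $x$ in $\mathbb Z_N^k$. Uniformly in $x$, it is $O(\log N)$ for $k=2$ and $O(1)$ for $k\ge3$ [5, 14].

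**Proposition 6.3.** *On $G_{k,N}$,*
$$\kappa_\infty(\text{Harmonic})\ge\sum_{x\ne0}\frac1{2(1+\mathcal R(x))}.$$

*Proof.* Let $e$ be the flip edge from $(\emptyset,0)$ to $(\{0\},0)$. Demand one unit between the ends of each edge, which can be routed with congestion $1$. By the reciprocity relation $h_{e'}(e)=h_e(e')$ [13, Theorem 3.3], Harmonic puts load $\|h_e\|_1$ on $e$. This reduction to $\|h_e\|_1$ is from [12, 13].

Write $h_e=\nabla\phi$, so that $-\Delta\phi=\delta_{(\emptyset,0)}-\delta_{(\{0\},0)}$. Fix $x\ne0$, and define a function on the torus by
$$\psi(y):=\sum_\eta(-1)^{|\eta\cap\{0,x\}|}\,\phi(\eta,y).$$
Multiply the equation for $\phi$ by the same sign and sum over $\eta$. The flip edges at position $y$ contribute $2\psi(y)$ if $y\in\{0,x\}$, and $0$ otherwise. With $\Delta_{\mathbb T}$ denoting the Laplacian of the torus, we obtain
$$-\Delta_{\mathbb T}\psi+2\psi(0)\delta_0+2\psi(x)\delta_x=2\delta_0 .$$
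Summing over the torus gives $\psi(0)+\psi(x)=1$. Therefore $-\Delta_{\mathbb T}\psi=2\psi(x)(\delta_0-\delta_x)$, and so $\psi(0)-\psi(x)=2\psi(x)\mathcal R(x)$. Solving,
$$\psi(x)=\frac1{2(1+\mathcal R(x))}.$$

On the other hand, pairing $\eta$ with $\eta\cup\{x\}$ gives
$$\psi(x)\le\sum_{\eta\not\ni x}\big|\phi(\eta,x)-\phi(\eta\cup\{x\},x)\big|.$$
The right side is the sum of $|h_e|$ over the flip edges at position $x$. These sets of edges are disjoint for different $x$, and summing over $x\ne0$ proves the proposition. ∎
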